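# Negative Transfer in Contaminated Multi-task Learning: Limits of Stein's Phenomenon and Optimal Shrinkage

Claude

*Autonomous unpublished manuscript*

## Abstract

When tasks turn out to be unrelated, robust multi-task estimators match the single-task error up to constant or logarithmic factors. We ask whether this factor can be one, so that pooling never harms a clean task. In the Gaussian mean model with $K$ tasks in dimension $d\ge3$, James–Stein shrinkage gives this guarantee if the contamination is independent of the clean data. We show that the guarantee is lost under strong contamination. If even one task can be altered after the data are drawn, then for every $d$ and $K$ the only translation-equivariant estimator whose total clean risk never exceeds that of single-task learning is single-task learning itself. We then determine how much harm must be accepted. For $d\ge 3$ and a small contamination fraction $\epsilon$, a constant-factor improvement on identical tasks costs a worst-case relative excess risk of
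$$\big[\Theta\big(\min\{\sqrt\epsilon,\ \epsilon\sqrt d\}\big)\big]^d .$$
We also obtain matching bounds under heterogeneity, and for the size of the parameter region on which a harmless estimator can pool. The upper bound comes from an explicit correction that can be applied to any robust estimator.

## 1 Introduction

A site that contributes data to a joint analysis would like an assurance that it will do no worse than it would alone. A failure of this assurance is called negative transfer. For Gaussian means, Stein's phenomenon provides the assurance in an exact form: shrinking toward the other tasks helps greatly when they are similar and never raises the risk when they are not.

Robust multi-task learning adds the requirement that some tasks may be adversarial. Its guarantees are stated as rates, so they leave room for a clean task to lose a constant factor or more. This paper studies whether the exact assurance survives contamination.

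### 1.1 Problem setup

We use the Gaussian mean model of Tian, Li and Avella Medina [TLA26]. Each of $K$ tasks has $n$ independent Gaussian observations in $\mathbb R^d$ with identity covariance. We measure lengths in units of $n^{-1/2}$, so the task means are
$$x_k=\theta_k+z_k,\qquad z_k\overset{\text{i.i.d.}}{\sim}N(0,I_d),\qquad k\in[K].$$
The single-task estimator $x_k$ has risk $d$. To return to the original units, divide lengths by $\sqrt n$ and risks by $n$.

Fix an integer $1\le f\le K/2$ and put $\epsilon=f/K$. A contamination consists of a clean set $S\subseteq[K]$ with $|S|\ge K-f$ and a mechanism $M$. The mechanism replaces the datasets outside $S$ by a measurable function of all the original data. This is the strong contamination model. For $\boldsymbol\theta=(\theta_1,\dots,\theta_K)$ and an estimator computed from the contaminated data, write
$$\mathrm{Risk}_k(\boldsymbol\theta,S,M)=\mathbb E\|\hat\theta_k-\theta_k\|^2 .$$
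We take estimators to be deterministic, since averaging over private randomness can only lower these risks.

Let $\mathcal H(h,B)$ be the set of $\boldsymbol\theta$ for which some $\bar\theta$ satisfies $\|\bar\theta\|\le B$ and $\max_j\|\theta_j-\bar\theta\|\le h$. The class $\mathcal H(h)=\mathcal H(h,\infty)$ is the similarity class of [DW23].

**Definition 1.** Fix a task $k$. The *negative transfer* and the *guaranteed gain* of $\hat\theta_k$ are
$$\eta=\sup_{\boldsymbol\theta,\ S\ni k,\ M}(\mathrm{Risk}_k-d)_+,\qquad 
\gamma(h,B)=\inf_{\boldsymbol\theta\in\mathcal H(h,B),\ S\ni k,\ M}(d-\mathrm{Risk}_k).$$
The first supremum places no restriction on $\boldsymbol\theta$. We write $\gamma(h)=\gamma(h,\infty)$ and call the estimator *harmless* if $\eta=0$.

### 1.2 A motivating gap

Let $\theta^*=K^{-1}\sum_j\theta_j$, $h_k=\|\theta_k-\theta^*\|$ and $\bar h^2=K^{-1}\sum_jh_j^2$. For $n\gtrsim d$, Corollary 1 of [TLA26] bounds the error of a clean task, with high probability and up to logarithms, by
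$$\min\Big\{\sqrt d,\ \ \sqrt{d/K}+\epsilon+\sqrt\epsilon\,\bar h+h_k\Big\}.\tag{1}$$
The first branch is the protection against negative transfer. It comes from soft-thresholding $x_k$ toward a robust center at a level $\lambda\asymp\sqrt{d\log(nK)}$. As task $k$ moves away from the center, the risk of this rule tends to $d+\lambda^2$. Its negative transfer is therefore at least of the order of the entire single-task risk.

There is a classical remedy. For $d\ge3$, let $\hat\mu$ be any estimator computed from the other tasks, and use
$$\hat\mu+\Big(1-\frac{d-2}{\|x_k-\hat\mu\|^2}\Big)_+(x_k-\hat\mu).\tag{2}$$
If the contamination is independent of $x_k$, conditioning on $\hat\mu$ shows that (2) has risk below $d$ [JS61, Bar70, GS91].

Strong contamination defeats this remedy. Let $K$ be even, let $\theta_k=0$, and let $\hat\mu$ be the coordinate-wise median of the other tasks. Place $K/2-1$ of them at each of $\pm L\mathbf 1$, and let the remaining one report the mean $x_k+\sqrt{d-2}\,z_k/\|z_k\|$. With probability tending to one as $L\to\infty$, this report is both the median and the output of (2). The risk tends to $\mathbb E(\|z_k\|+\sqrt{d-2})^2$, which is about $4d$ in high dimension. This leads to our question:

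> *Can a robust multi-task estimator gain from similar tasks without ever harming a clean task? If not, how small can the harm be?*

### 1.3 Our contributions

The answers involve two quantities,
$$\rho=\min\{\sqrt\epsilon,\ \epsilon\sqrt d\},\qquad R_*=\frac{\sqrt d}{\rho}=\max\Big\{\sqrt{\frac d\epsilon},\ \frac1\epsilon\Big\}.$$

(i) **One contaminated task removes the equivariant Stein effect.** Theorem 1 proves this in every dimension, even if we only ask that the *total* risk of the clean tasks not increase.

(ii) **The least possible negative transfer.** Suppose $d\ge3$ and $h+\sqrt d\le cR_*$. Among estimators with a gain of optimal order on $\mathcal H(h)$, the smallest ratio of negative transfer to gain is $[\Theta((h+\sqrt d)/R_*)]^d$ (Corollary 1). The lower bound holds for all estimators. The upper bound is attained by correcting an arbitrary base estimator, and the correction can be tuned to retain the rate (1).

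(iii) **The reach of harmless pooling.** A harmless estimator can gain a constant fraction of the risk on identical tasks throughout a ball of radius $\sqrt d\,[\Theta(1/\rho)]^{d/2}$, and not throughout a larger one (Theorem 4).

### 1.4 Related works

**Shrinkage and restricted risk.** Without contamination, shrinkage toward the grand mean is translation equivariant and lowers the total risk whenever $(K-1)d\ge3$ [Lin62, EM73]. The closest precursor of our upper bound is [GS91], which shrinks toward an independent and possibly biased estimator. Trading a small increase in maximum risk for a gain on a submodel goes back to [HL52, Bic83]. We use diffuse priors as in [Bly51, Bro71], the squared-cosine prior of [Bic81], and the divergence identity of [Ste81].

**Robust multi-task learning.** The estimators in [DW23, Kim26, TLA26] fall back to the single-task rate up to constant or logarithmic factors. We know of no earlier analysis of exact domination when the auxiliary tasks are strongly contaminated. Separations between adaptive and oblivious contamination are known for other problems, including mean testing [CHLLN23] and classification [LPS26].

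**Stability and privacy.** Our lower bound chains a multiplicative inequality along neighboring datasets, as in the group-privacy arguments of [HT10, KV18]. Here that inequality is derived from a bound on the risk. Our algorithm borrows the idea of testing stability before using a robust statistic [DL09], and measures stability by counting close pairs as in [TCKMS22]. The sensitivity of robust mean estimators is studied for its own sake in [IKMS26].

### 1.5 Notation and organization

The norm $\|\cdot\|$ is Euclidean, $t_\pm=\max\{\pm t,0\}$, and $\phi$ is the standard Gaussian density. The letters $c$ and $C$ denote positive absolute constants whose values may change, while $c_0$ and $C_0$ are fixed. Section 2 gives the lower bounds, Section 3 gives the algorithm and the matching upper bounds, and Section 4 discusses what remains open. The appendices contain the proofs.

## 2 Negative results on harmless pooling

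### 2.1 Total risk of the clean tasks

We begin with a weak form of harmlessness, in which clean tasks may compensate for one another. An estimator is *translation equivariant* if adding a vector to every observation of every task adds the same vector to every $\hat\theta_k$.

**Theorem 1.** *Let $d\ge1$, $K\ge2$ and $f=1$. Suppose that*
$$\sum_{k\in S}\mathrm{Risk}_k(\boldsymbol\theta,S,M)\le|S|\,d\qquad\text{for all }\boldsymbol\theta,S,M .$$

(i) *If the estimator is translation equivariant, then $\hat\theta_k=x_k$ almost everywhere, for every $k$.*

(ii) *Whether or not it is equivariant, for every $h>0$ the supremum over $\mathcal H(h)$ of its total risk on uncontaminated data equals $Kd$.*

Shrinking each task toward a fixed origin remains harmless when $d\ge3$, but its benefit vanishes far from that origin. Part (ii) says that consulting the other tasks cannot make the benefit uniform in location.

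### 2.2 Risk of an individual task

The next theorem quantifies the obstruction for a single task. It makes no equivariance assumption.

**Theorem 2.** *Let $d\ge1$. Every estimator $\hat\theta_k$ has the following properties.*

(i) *For $0<h\le R_*$, we have $\eta\ge(ch/R_*)^d\,\gamma(h)$.*

(ii) *For $h\ge d/\epsilon$, we have $\eta\ge c\,\gamma(h)$.*

(iii) *If $\gamma(0,B)\ge\gamma_0d$ for some $\gamma_0\in(0,1)$ and $B\in(0,\infty]$, then*
$$\eta+\frac{d^2}{B^2}\ \ge\ d\,(c'\rho)^d ,$$
*where $c'>0$ depends only on $\gamma_0$.*

*These statements remain true if the gain is required only on uncontaminated data.*

**Remark 1.** The adversary in both theorems uses the clean data to choose one bit. It has two datasets available and submits the one that moves the estimate further along the clean noise. Lemma 2 shows that an estimator can tolerate this choice only if its first-order gain, increased by $\eta$, changes by a bounded factor between the two datasets. About $1/\epsilon$ such changes lead from related tasks to unrelated ones, where nothing can be gained.

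## 3 Nearly harmless pooling through tapered shrinkage

Throughout this section, $d\ge3$, $p=d-2$ and $a=3p/2$. The constant $c_0$ is sufficiently small, and $C_0$ is sufficiently large given $c_0$. The method has two tuning radii, which satisfy
$$H\ge5\sqrt d,\qquad C_0H\le R\le R_*/C_0.\tag{3}$$
Set
$$\kappa=\frac1R+\frac d{R^2},\qquad \Delta=c_0\big(\kappa H+\sqrt{\kappa d}\big),\qquad \tau=\frac{\Delta}{20\epsilon}.$$

### 3.1 Shrinkage toward a perturbed target

With $r=\|x\|$, the field $\lambda(r)x$ has divergence $r^{1-d}(r^d\lambda)'$. Stein's identity therefore suggests that a shrinkage weight can decay almost as fast as $r^{-d}$ and still help. We use a James–Stein weight up to radius $H$ and let it decay at nearly this speed between $H$ and $R$. Define
$$q(u)=\min\{1,H/u\}^{1/8},\qquad \alpha(u)=\max\big\{q(u),\ \min\{1,u/R\}^{1/8}\big\},$$
$$\Lambda(u)=\begin{cases}a/u^2,&0<u\le H,\\[2pt] \dfrac a{H^2}\Big(\dfrac Hu\Big)^d\exp\Big\{\dfrac{7p}8\displaystyle\int_H^u\frac{\alpha(v)}v\,dv\Big\},&H\le u\le R,\\[6pt] \delta:=\Lambda(R),&R\le u\le\infty .\end{cases}$$
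Since $\int_H^R\alpha(v)\,dv/v\le16$,
$$\delta\le\frac a{H^2}\Big(\frac{e^{14}H}R\Big)^d.\tag{4}$$
Given a target $\hat\mu\in\mathbb R^d$ and a score $\hat s\in[0,1]$, put
$$U=\frac{\max\{\|x-\hat\mu\|,\sqrt a\}}{\hat s},\qquad \hat\theta=x-\frac{\Lambda(U)-\delta}{1-\delta}\,(x-\hat\mu),\tag{5}$$
with $U=\infty$ when $\hat s=0$. A low score makes the target appear more distant, and shrinkage stops once $U\ge R$.

**Proposition 1.** *Let $x=\theta+z$ with $z\sim N(0,I_d)$, and let $s\in[0,1]$ and $m\in\mathbb R^d$ be deterministic. Let $(\hat s,\hat\mu)$ be random, with arbitrary dependence on $z$. Assume that $|\hat s-s|\le c_0\kappa$ and, if $s>0$, that $\|\hat\mu-m\|\le\Delta$. Then for every $\theta$ the estimator (5) satisfies*
$$\mathbb E\|\hat\theta-\theta\|^2\le d+3d\delta-\frac p{50}\,\mathbb E\big[q(U)\Lambda(U)\big].$$

Stein's identity does not apply directly, because $(\hat s,\hat\mu)$ need not be continuous in $x$. The proof instead compares harm and benefit along each ray from $m$.

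### 3.2 A stable score and target

For $y=(y_1,\dots,y_N)$ with $N=K-1$, define
$$A(y)=\frac{\#\{(i,j):\|y_i-y_j\|\le\tau/10\}}{N^2},\qquad s(y)=\min\{1,(10A(y)-7)_+\}.$$
Let $m(y)$ be a minimizer of
$$\Phi_y(m)=\frac1N\sum_j\mathrm{hub}_\tau(\|y_j-m\|),$$
where $\mathrm{hub}_\tau(r)$ equals $r^2/2$ for $r\le\tau$ and $\tau r-\tau^2/2$ otherwise. This is the center of the regularized estimator of [DW23], whose accuracy is shown in [TLA26] to be suboptimal. We use it for its stability, and take accuracy from a separate base estimator.

**Lemma 1.** *Let $\epsilon\le1/100$, and let $\tilde y$ differ from $y$ in at most $2\epsilon N$ entries. Write $\bar y=N^{-1}\sum_jy_j$ and $v=N^{-1}\sum_j\|y_j-\bar y\|^2$.*

(i) *We have $|s(\tilde y)-s(y)|\le40\epsilon$. If $s(y)>0$, then $\|m(\tilde y)-m(y)\|\le6\epsilon\tau$.*

(ii) *If $v\le\tau^2/2000$, then $s(\tilde y)=1$ and $\|m(\tilde y)-\bar y\|\le6\epsilon\tau+v/\tau$.*

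> **Algorithm 1: Tapered shrinkage for task $k$**
>
> **Input:** the mean $x_k$, the observed means $\tilde y$ of the other tasks, a base estimator $\tilde\theta_k$, and $\epsilon,H,R$.
>
> 1. Compute $\hat s=s(\tilde y)$ and $m(\tilde y)$.
> 2. Let $\hat\mu$ be the projection of $\tilde\theta_k$ onto the ball of radius $14\epsilon\tau$ around $m(\tilde y)$.
> 3. Return the estimator $\hat\theta_k$ given by (5) with $x=x_k$.

The base estimator may be any function of the observed data, including the data of task $k$. The main additional work is computing pairwise distances and solving one convex problem.

**Theorem 3.** *Under (3), Algorithm 1 has the following properties for every base estimator.*

(i) *Its negative transfer satisfies $\displaystyle\eta\le\frac{d^2}{H^2}\Big(\frac{CH}R\Big)^d$.*

(ii) *If $5(h+\sqrt d)\le H$, then $\gamma(h)\ge cd^2/H^2$.*

(iii) *For every $\boldsymbol\theta$, with probability at least $1-Ce^{-cd}$, simultaneously for all contaminations with $k\in S$,*
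$$\|\hat\theta_k-\theta_k\|\le C\min\Big\{\sqrt d,\ \ \|\tilde\theta_k-\theta_k\|+\sqrt{d/K}+h_k+\bar h^2/\tau\Big\}.$$

**Remark 2.** Condition (3) implies $\tau\ge\sqrt{d/\epsilon}$. Hence $\bar h^2/\tau\lesssim\sqrt\epsilon\,\bar h$ whenever $\bar h\lesssim\sqrt d$, and a base estimator with the rate (1) keeps that rate, with an added failure probability of $Ce^{-cd}$. To cover every $\bar h$, take $H=5\sqrt d$ and let $R$ be a large constant multiple of $\sqrt d$, which (3) permits for $\epsilon\le c$. Then $\tau\asymp\sqrt d/\epsilon$, so $\min\{\sqrt d,\bar h^2/\tau\}\lesssim\sqrt\epsilon\,\bar h$. This choice retains (1) on the whole parameter space, and its risk never exceeds $(1+e^{-d})d$.

**Remark 3.** Part (i) uses nothing about the original data of the other tasks except their independence from $z_k$. It therefore also covers Gaussian linear regression in prediction loss, with a fixed full-rank design and known noise level. One expresses all estimates in the coordinates that whiten the least squares estimator of task $k$.

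### 3.3 Optimality

Put $h_+=h+\sqrt d$. No estimator has $\gamma(h)>Cd^2/h_+^2$; see the comment after Lemma 3. The next result gives the price of attaining this order.

**Corollary 1.** *There is an absolute constant $c_*>0$ with the following property. Let $d\ge3$, $\epsilon\le c$ and $0\le h\le cR_*$. The infimum $\eta_*$ of the negative transfer over all estimators with $\gamma(h)\ge c_*d^2/h_+^2$ satisfies*
$$\frac{d^2}{h_+^2}\Big(\frac{c\,h_+}{R_*}\Big)^d\ \le\ \eta_*\ \le\ \frac{d^2}{h_+^2}\Big(\frac{C\,h_+}{R_*}\Big)^d .$$

The upper bound is Theorem 3 with $H=5h_+$ and $R=R_*/C_0$. The lower bound is Theorem 2(i) when $h\ge\sqrt d$, and Theorem 2(iii) with $B=\infty$ otherwise.

**Remark 4.** Suppose $h\lesssim\sqrt d$. In a fixed dimension, $\eta_*\asymp\epsilon^d$, so one contaminated task costs order $K^{-d}$. When $d\ge1/\epsilon$, the relative price $\eta_*/d$ is $[\Theta(\epsilon)]^{d/2}$.

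### 3.4 Harmless pooling on a bounded region

Shrinkage toward a fixed origin gains about $d^2/B^2$ on a ball of radius $B$. This gain can pay for the negative transfer of Algorithm 1 on a very large ball. By Theorem 2(iii), no other method reaches substantially further.

**Theorem 4.** *There is an absolute constant $\gamma_0>0$ such that the following hold for $d\ge3$ and sufficiently small $\epsilon$, uniformly in $d$.*

(i) *For $B=\sqrt d\,(c/\rho)^{d/2}$, there is an estimator with $\eta=0$ and $\gamma(0,B)\ge\gamma_0d$.*

(ii) *For $B\ge\sqrt d\,(C/\rho)^{d/2}$, there is no such estimator.*

The estimator in (i) is harmless for all $\boldsymbol\theta$. Only its guaranteed gain is restricted to the ball.

## 4 Discussion

Under strong contamination, an estimator whose gain is uniform in location must cause some negative transfer. The unavoidable amount is far smaller than the constant-factor losses of soft-thresholding or of James–Stein shrinkage toward a median. For small $\epsilon$ it decreases exponentially with the dimension.

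Our bounds match up to a constant in the base of the $d$-th power. We have not identified that constant, and the constants in Algorithm 1 were chosen for the proof rather than for practical use. Corollary 1 does not cover heterogeneity beyond $cR_*$. Theorem 1 is qualitative, and we do not know the least excess in total risk, which is the natural criterion when $d\le2$. Unknown noise covariance is also left open.

## References

- [Bar70] A. J. Baranchik. A family of minimax estimators of the mean of a multivariate normal distribution. *Ann. Math. Statist.* 41, 1970.
- [Bic81] P. J. Bickel. Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.* 9, 1981.
- [Bic83] P. J. Bickel. Minimax estimation of the mean of a normal distribution subject to doing well at a point. In *Recent Advances in Statistics*, 1983.
- [Bly51] C. R. Blyth. On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* 22, 1951.
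- [Bro71] L. D. Brown. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* 42, 1971.
- [CHLLN23] C. Canonne, S. B. Hopkins, J. Li, A. Liu and S. Narayanan. The full landscape of robust mean testing: sharp separations between oblivious and adaptive contamination. *FOCS*, 2023.
- [DL09] C. Dwork and J. Lei. Differential privacy and robust statistics. *STOC*, 2009.
- [DW23] Y. Duan and K. Wang. Adaptive and robust multi-task learning. *Ann. Statist.* 51, 2023.
- [EM73] B. Efron and C. Morris. Stein's estimation rule and its competitors: an empirical Bayes approach. *J. Amer. Statist. Assoc.* 68, 1973.
- [GS91] E. J. Green and W. E. Strawderman. A James–Stein type estimator for combining unbiased and possibly biased estimators. *J. Amer. Statist. Assoc.* 86, 1991.
- [HL52] J. L. Hodges and E. L. Lehmann. The use of previous experience in reaching statistical decisions. *Ann. Math. Statist.* 23, 1952.
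- [HT10] M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.
- [IKMS26] V. Iverson, G. Kamath, A. Mouzakis and A. Smith. Robust statistical estimators with bounded empirical sensitivity. arXiv:2605.21860, 2026.
- [JS61] W. James and C. Stein. Estimation with quadratic loss. *Fourth Berkeley Symposium*, 1961.
- [Kim26] S.-J. Kim. Multi-task linear regression without eigenvalue lower bounds: adaptivity, robustness, and safety. arXiv:2605.17126, 2026.
- [KV18] V. Karwa and S. Vadhan. Finite sample differentially private confidence intervals. *ITCS*, 2018.
- [Lin62] D. V. Lindley. Discussion of Stein's "Confidence sets for the mean of a multivariate normal distribution". *J. Roy. Statist. Soc. B* 24, 1962.
- [LPS26] K. G. Larsen, C. Pabbaraju and A. Shetty. Learning with monotone adversarial corruptions. arXiv:2601.02193, 2026.
- [Ste81] C. Stein. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9, 1981.
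- [TCKMS22] E. Tsfadia, E. Cohen, H. Kaplan, Y. Mansour and U. Stemmer. FriendlyCore: practical differentially private aggregation. *ICML*, 2022.
- [TLA26] Y. Tian, M. Li and M. Avella Medina. Contaminated multi-task learning with heterogeneity: fundamental limits and optimal algorithms. arXiv:2607.02681, 2026.

## Appendix A. Technical details of Section 2

The within-task residuals are independent of the task means, and their law involves no parameter. We use the same residuals in all coupled datasets and include them in every conditioning. Writing $\hat\theta_k=x_k+g$ and $\Gamma(g)=-2\mathbb E\langle z_k,g\rangle$, we have
$$d-\mathbb E\|\hat\theta_k-\theta_k\|^2=\Gamma(g)-\mathbb E\|g\|^2.\tag{6}$$
Let $\pi_\ell$ be the probability density on $\mathbb R^d$ proportional to $e^{-\ell\|w\|}$, and put $\chi(\ell)=\exp(3\ell+\ell^2/2)$.

**Lemma 2 (Selection).** *Suppose that, given a $\sigma$-field $\mathcal F$, the random vector $z$ has density proportional to $\phi(z)e^{V(z)}$, where $V$ is $\ell$-Lipschitz and may depend on $\mathcal F$. Let $g,g'$ be $\mathcal F$-measurable and square integrable, and write $\Gamma(g)=-2\mathbb E\langle z,g\rangle$. If $2\mathbb E\max\{\langle z,g\rangle,\langle z,g'\rangle\}\le\eta$, then*
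$$\eta+\Gamma(g')\le\chi(\ell)\,\big(\eta+\Gamma(g)\big).$$

*Proof.* Condition on $\mathcal F$ and fix a unit vector $e$. Integrating out the orthogonal coordinates shows that $\langle z,e\rangle$ has density proportional to $e^{-t^2/2}W(t)$, where $e^{-\ell|t|}\le W(t)/W(0)\le e^{\ell|t|}$. Let $Y$ have density $te^{-t^2/2}$ on $(0,\infty)$. Then
$$\frac{\mathbb E[\langle z,e\rangle_-\mid\mathcal F]}{\mathbb E[\langle z,e\rangle_+\mid\mathcal F]}\le\frac{\mathbb Ee^{\ell Y}}{\mathbb Ee^{-\ell Y}}\le\exp\big(2\ell\,\mathbb EY+\ell^2/2\big)\le\chi(\ell).$$
Here $Y$ is the norm of a two-dimensional standard Gaussian vector, so $\mathbb EY=\sqrt{\pi/2}$. We used Gaussian concentration in the numerator and Jensen's inequality in the denominator.

Consequently $\xi=2\langle z,g'-g\rangle$ satisfies $\mathbb E\xi_-\le\chi(\ell)\mathbb E\xi_+$. The hypothesis says that $\mathbb E\xi_+\le\eta+\Gamma(g)$. Therefore
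$$\Gamma(g')-\Gamma(g)=\mathbb E\xi_--\mathbb E\xi_+\le(\chi(\ell)-1)(\eta+\Gamma(g)).\qquad\square$$

For $B<\infty$, let $Q_B$ be the law of a vector with independent coordinates of density $b^{-1}\cos^2(\pi t/2b)$ on $[-b,b]$, where $b=B/\sqrt d$. It is supported in the ball of radius $B$.

**Lemma 3 (Diffuse location).** *Let $x=\vartheta+w+z$ with independent summands, where $\vartheta\sim Q_B$ and $z\sim N(0,I_d)$. Let $g$ be a function of $x$ and of variables independent of $(\vartheta,w,z)$. Then*
$$|\mathbb E\langle z,g\rangle|\le\iota\,(\mathbb E\|g\|^2)^{1/2},\qquad \iota=\pi d/B .$$

*Proof.* The score of the density of $x$ equals $-\mathbb E[z\mid x]$. It also equals the conditional expectation, given $x$, of the score of $Q_B$ at $\vartheta$. The latter score has second moment $d\pi^2/b^2=\iota^2$. Jensen's inequality and the Cauchy–Schwarz inequality finish the proof. $\square$

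For example, take $\theta_k\sim Q_h$ and set the other parameters to zero. Lemma 3 and (6) give $\gamma(h)\le\pi^2d^2/h^2$. Since also $\gamma(h)\le d$, we obtain $\gamma(h)\le Cd^2/h_+^2$.

### A.1 Proof of Theorem 1

Draw $\vartheta,\vartheta_1,\dots,\vartheta_K\sim Q_B$ and $w_1,\dots,w_K\sim\pi_1$, all independently. For $T\subseteq[K]$, define $\boldsymbol\theta^T$ by
$$\theta_j^T=\vartheta+w_j\quad(j\in T),\qquad \theta_j^T=\vartheta_j+w_j\quad(j\notin T).$$
Use the same noises $z_j$ for every $T$. Let $g_k^T$ be $\hat\theta_k-x_k$ evaluated on the data generated from $\boldsymbol\theta^T$. Put
$$\Gamma_k(T)=-2\mathbb E\langle z_k,g_k^T\rangle,\qquad \Gamma(T)=\sum_{k=1}^K\Gamma_k(T).$$
In this proof, $o(1)$ refers to $B\to\infty$ with $K$ and $d$ fixed.

The hypothesis with $S=[K]$ gives $\sum_k\mathbb E\|g_k^T\|^2\le4Kd$. By Lemma 3,
$$\Gamma_k(T)=o(1)\qquad\text{if }k\notin T\text{ or }T=\{k\}.\tag{7}$$

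Fix $j\in T$ and the values of the prior variables. Under $\boldsymbol\theta^T$, contaminate task $j$ as follows. The mechanism either leaves its data unchanged or translates them by $\vartheta_j-\vartheta$, which produces the data of $\boldsymbol\theta^{T\setminus\{j\}}$. It chooses the option with the larger value of $\sum_{k\ne j}\langle z_k,g_k\rangle$. Apply the hypothesis, discard the nonnegative terms $\|g_k\|^2$, and average over the prior. This gives
$$\mathbb E\max\Big\{\sum_{k\ne j}\langle z_k,g_k^T\rangle,\ \sum_{k\ne j}\langle z_k,g_k^{T\setminus\{j\}}\rangle\Big\}\le0 .$$

Let $\mathcal F$ be generated by $\vartheta$, all the $\vartheta_k$, and all the sums $v_k=w_k+z_k$. Every $g_k^T$ is $\mathcal F$-measurable. Given $\mathcal F$, the vector $(z_k)_{k\ne j}$ has the form required in Lemma 2, with $V=-\sum_{k\ne j}\|v_k-z_k\|$ and $\ell=\sqrt K$. That lemma and (7) yield
$$\Gamma(T)-\Gamma_j(T)\le\chi(\sqrt K)\,\Gamma(T\setminus\{j\})+o(1).$$
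Summing over $j\in T$ and using (7) again,
$$(|T|-1)\,\Gamma(T)\le\chi(\sqrt K)\sum_{j\in T}\Gamma(T\setminus\{j\})+o(1).$$
By (7), $\Gamma(T)=o(1)$ for singletons. Induction on $|T|$ gives $\Gamma([K])\le o(1)$.

By (6),
$$\Gamma([K])=\sum_k\mathbb E\|g_k^{[K]}\|^2+\mathbb E\Big[Kd-\sum_k\mathrm{Risk}_k(\boldsymbol\theta^{[K]})\Big],$$
where the risks are computed without contamination. The expression in brackets is nonnegative, so both terms tend to zero.

For an equivariant estimator, the first term does not depend on $B$ and hence vanishes. The data have a positive Lebesgue density, which proves (i). For (ii), the event $\max_j\|w_j\|\le h$ has positive probability independent of $B$, and on this event $\boldsymbol\theta^{[K]}\in\mathcal H(h)$. The bracket therefore cannot be bounded away from zero on $\mathcal H(h)$. $\square$

### A.2 Proof of Theorem 2

We may assume $\eta<\infty$. Let $B<\infty$ and $\ell>0$, and draw $\vartheta\sim Q_B$ and $w\sim\pi_\ell$ independently. Partition the tasks other than $k$ into $J\le2/\epsilon$ groups of size at most $f$. For $0\le i\le J$, configuration $i$ has $\theta_k=\vartheta+w$, has $\theta_j=\vartheta$ in the first $i$ groups, and has $\theta_j=0$ in the remaining groups. Use common noises, and let $g_i$ be $\hat\theta_k-x_k$ in configuration $i$.

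In configuration $i\ge1$, a mechanism acting on group $i$ can produce the data of either configuration $i$ or configuration $i-1$. As in A.1,
$$2\mathbb E\max\{\langle z_k,g_i\rangle,\langle z_k,g_{i-1}\rangle\}\le\eta .$$
Let $\mathcal F$ be generated by $\vartheta$, $x_k$ and $(z_j)_{j\ne k}$. Given $\mathcal F$, the density of $z_k$ is proportional to $\phi(z)e^{-\ell\|x_k-\vartheta-z\|}$. Applying Lemma 2 a total of $J$ times gives
$$\eta+\Gamma(g_J)\le\chi(\ell)^J\big(\eta+\Gamma(g_0)\big).$$
By Lemma 3 and (6),
$$\Gamma(g_0)\le2\iota^2+\tfrac12\mathbb E\|g_0\|^2\le2\iota^2+\tfrac12\big(\eta+\Gamma(g_0)\big),$$
so $\Gamma(g_0)\le\eta+4\i^2$ with $\i=\iota$.

For fixed $w$, let $G(w)$ be $d$ minus the uncontaminated risk in configuration $J$, averaged over $\vartheta$. Then $G+\eta\ge0$, and (6) gives
$$\int(G+\eta)\,\pi_\ell\ \le\ \chi(\ell)^J\,(2\eta+4\iota^2).\tag{8}$$

**Part (i).** Take $\ell=d/R_*=\min\{\epsilon d,\sqrt{\epsilon d}\}$, so that $\chi(\ell)^J\le e^{7d}$. The variable $\ell\|w\|$ has the Gamma distribution with shape $d$. Since $\ell h\le d$,
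$$\mathbb P(\|w\|\le h)\ge\frac{e^{-\ell h}(\ell h)^d}{d!}\ge\Big(\frac h{eR_*}\Big)^d .$$
On this event $G(w)\ge\gamma(h)$. Substitute in (8) and let $B\to\infty$.

**Part (ii).** Take $\ell=2\epsilon$, so that $\chi(\ell)^J\le e^{14}$. As $\mathbb E\|w\|=d/\ell\le h/2$, we have $\mathbb P(\|w\|\le h)\ge1/2$. Conclude in the same way.

**Part (iii).** It suffices to treat $B<\infty$ and $\eta\le d$. Take $\ell=d/R_*=\rho\sqrt d$ again. The unit ball has volume $V_d\le(2\pi e/d)^{d/2}$, and $\pi_\ell(w)=\ell^de^{-\ell\|w\|}/(d!\,V_d)$. Since $\ell^2\le d$, it follows that $\phi\le(e/\rho)^d\pi_\ell$. Thus (8) implies
$$\int|G|\,\phi\le(e^8/\rho)^d\,(3\eta+4\iota^2).\tag{9}$$
It remains to bound the left side from below using $G(0)\ge\gamma_0d$.

Consider configuration $J$ with $w$ replaced by $W\sim N(0,I_d)$. Given $\mathcal F$, we can write $W=(x_k-\vartheta)/2+Z/\sqrt2$ with $Z$ standard Gaussian. The vector $D=\hat\theta_k-(x_k+\vartheta)/2$ is $\mathcal F$-measurable, and the loss equals $\|D-Z/\sqrt2\|^2$. Hence $\mathbb E\|D\|^2+d/2\le2d$.

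Integrating over $Z$, the Fourier transform of $G\phi$ satisfies
$$\big|\mathbb E[G(W)e^{\mathrm i\langle\xi,W\rangle}]\big|\le e^{-\|\xi\|^2/4}\,\mathbb E\Big|\frac d2-\sum_{l=1}^d\Big(D_l-\frac{\mathrm i\xi_l}2\Big)^2\Big|\le\Big(2d+\frac{\|\xi\|^2}4\Big)e^{-\|\xi\|^2/4}\le2d\,e^{-\|\xi\|^2/8}.$$
The function $G$ is continuous, because everywhere-finite quadratic risks in a Gaussian location family are continuous. Apply Fourier inversion at zero. Bound the transform by $\int|G|\phi$ on $\{\|\xi\|^2\le Ld\}$, and by the last display elsewhere. For any $L>0$ this gives
$$G(0)\le(eL)^{d/2}\int|G|\,\phi+2d\big(\sqrt8\,e^{-L/16}\big)^d .$$
Choose $L$ so that $\sqrt8e^{-L/16}\le\gamma_0/4$. Then $\int|G|\phi\ge(\gamma_0d/2)(eL)^{-d/2}$, and (9) proves (iii). $\square$

## Appendix B. Technical details of Section 3

We use $d/3\le p\le d$ and $d/2\le a\le3d/2$ throughout. By (3) and (4), we may assume $\delta\le1/3$.

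### B.1 Proof of Proposition 1

Translate so that $m=0$, and write $\sigma=c_0\kappa$ and $g=\hat\theta-x$. All derivatives below exist except at finitely many points.

**Step 1: Properties of the profile.** The definition of $\Lambda$ gives
$$\tfrac78p\,\alpha(u)\le d+\frac{u\Lambda'(u)}{\Lambda(u)}\le d .\tag{10}$$
Thus $\Lambda$ is nonincreasing, and $\log\Lambda$ is $d$-Lipschitz as a function of $\log u$. Both $\log q$ and $\log\alpha$ are $\frac18$-Lipschitz in $\log u$.

On $(H,R)$, the derivative of $\log(u^2\Lambda(u))$ with respect to $\log u$ is at most $-p/8\le-1/8$. Hence $u^2\Lambda(u)\le aq(u)$ for $u\le R$. The weight in (5) is at most $\Lambda(U)\le1$ and vanishes when $U\ge R$. Since $\|x-\hat\mu\|\le U$,
$$\|g\|^2\le a\,q(U)\Lambda(U)\le a.\tag{11}$$

Put $\beta=H/R$. We have $\alpha\ge\beta^{1/16}$ everywhere, and $\kappa R=1+d/R\le\sqrt d$. It follows that $\kappa H\le\beta\sqrt d$ and $\kappa\le\beta$. Therefore
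$$\Delta\le2c_0\sqrt d\,\alpha(u)\qquad\text{for all }u.\tag{12}$$
We also need
$$\Delta+\sigma u\le9c_0\big(\alpha(u)+\alpha(u)^2d/u\big)\qquad\text{for }u\le2R.\tag{13}$$
To verify this, write $\alpha=\alpha(u)$, $v=u/(2R)$ and $X=\alpha^2d/u$. Since $v\le\alpha^8$, we have $d/R\le2\alpha X$. Consequently
$$\kappa(H+u)=(\beta+2v)(1+d/R)\le3\alpha+6X,\qquad \sqrt{\kappa d}\le\sqrt{d/R}+d/R\le\alpha+3X .$$
Adding these bounds proves (13).

**Step 2: Deterministic envelopes.** If $s\le\sqrt a/(2R)$, then $\hat s\le\sqrt a/R$ for small $c_0$. In that case $U\ge R$ and $g=0$, and the proposition holds because $q(U)\Lambda(U)\le\delta$. Assume from now on that $s>\sqrt a/(2R)$. Then $\sigma/s\le3c_0$, and (12) gives $\Delta/\sqrt a\le3c_0$.

For $r>0$, define
$$\bar r=\max\{r,\sqrt a\},\qquad u_0(r)=\frac{\bar r}s,\qquad u_\pm(r)=\frac{\bar r\pm\Delta}{s\mp\sigma}.$$
At $r=\|x\|$, both $U$ and $u_0$ lie in $[u_-,u_+]$. Moreover,
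$$\log\frac{u_+}{u_-}\le\frac{3(\Delta+\sigma u_0)}{\bar r}\le18c_0 .\tag{14}$$

**Step 3: Reduction to a radial inequality.** Let $\Lambda_*=\Lambda(u_0(\|\theta\|))$. The map $x\mapsto\log\max\{\|x\|,\sqrt a\}$ is $a^{-1/2}$-Lipschitz, so (14) implies
$$\big|\log(\Lambda(U)/\Lambda_*)\big|\le d+\sqrt{2d}\,\|z\| .$$
Jensen's inequality gives $\mathbb E\Lambda(U)\ge\Lambda_*e^{-3d}$. Using $\sqrt{2d}\|z\|\le4d+\|z\|^2/8$, we also get $\mathbb E[\Lambda(U)e^{\|z\|^2/8}]\le\Lambda_*e^{6d}$. Under the probability measure with density proportional to $\Lambda(U)$, Jensen's inequality now bounds the mean of $\|z\|^2$ by $72d$. Hence
$$\mathbb E[\Lambda(U)\|z\|]\le9\sqrt d\;\mathbb E\Lambda(U).\tag{15}$$

Expand the risk, and use $\mathbb E\langle z,x\rangle=d$, $\|\hat\mu\|\le\Delta$, (11) and (15):
$$(1-\delta)\big(\mathbb E\|\hat\theta-\theta\|^2-d\big)\le2d\delta+2\,\mathbb E\Big[\Lambda(U)\Big(\tfrac34p\,q(U)+9\Delta\sqrt d-\langle z,x\rangle\Big)\Big].$$
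Define
$$b(r)=\tfrac45p\,q(u_0(r))+9\Delta\sqrt d .$$
For small $c_0$, (14) gives $(\frac34+\frac1{100})q(U)\le\frac45q(u_0(\|x\|))$. The proposition therefore follows from
$$\mathbb E\big[\Lambda(U)\big(b(\|x\|)-\langle z,x\rangle\big)\big]\le0 .\tag{16}$$

**Step 4: Restriction to a ray.** In (16), replace $U$ by $u_-$ where the second factor is positive and by $u_+$ where it is negative. This can only increase the integrand, and it makes the integrand a function of $x$ alone.

Write $x=r\omega$ with $\|\omega\|=1$, condition on $\omega$, and put $t=\langle\theta,\omega\rangle$. The conditional density of $r$ is proportional to $r^{d-1}e^{-(r-t)^2/2}$. Also,
$$b(r)-\langle z,x\rangle=-r\psi(r),\qquad\psi(r)=r-t-b(r)/r .$$
The function $b$ is positive, continuous, nonincreasing, and constant near zero. Thus $\psi$ increases from $-\infty$ to $\infty$ and has a unique zero $r_0$. Put $\Psi(r)=\int_{r_0}^r\psi$. This function tends to infinity at both ends of $(0,\infty)$. Consequently $|\psi|e^{-\Psi}$ is a probability density on each of $(0,r_0)$ and $(r_0,\infty)$.

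Define
$$F_\pm(r)=r^d\Lambda(u_\pm(r))\exp\Big\{-\int_{r_0}^r\frac{b(v)}v\,dv\Big\}.$$
Since $e^{-(r-t)^2/2}$ is proportional to $\exp\{-\Psi(r)-\int_{r_0}^rb(v)\,dv/v\}$, it suffices to prove
$$\int_0^{r_0}F_-\,|\psi|e^{-\Psi}\ \le\ \int_{r_0}^\infty F_+\,\psi e^{-\Psi}.\tag{17}$$

**Step 5: Proof of (17).** We have $0\le r(\log u_\pm)'\le1+2\Delta/\sqrt a$. By (10), (12) and (14), for small $c_0$,
$$r(\log F_\pm)'\ \ge\ \tfrac78p\,\alpha(u_\pm)-\tfrac45p\,\alpha(u_0)-12\Delta\sqrt d\ \ge\ \frac{d\,\alpha(u_0)}{50}.\tag{18}$$
Both functions are increasing, so the left side of (17) is at most $F_-(r_0)$.

Write $u_*=u_0(r_0)$, $\alpha_*=\alpha(u_*)$, $\zeta=d\alpha_*/100$ and $L=3\bar r_0$, where $\bar r_0=\max\{r_0,\sqrt a\}$. On $[r_0,2r_0]$ we have $\alpha(u_0)\ge2^{-1/8}\alpha_*$. Integrating (18) gives
$$F_+(r_0(1+v))\ge F_+(r_0)\,e^{\zeta\min\{v,1\}}\qquad(v\ge0).$$
Next, $b\le d$ and $-rb'\le b/8$. Thus $\psi'\le1+2d/r_0^2$ on $[r_0,\infty)$, and $\Psi(r_0(1+v))\le L^2v^2/2$.

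Let $r_0(1+V)$ have density $\psi e^{-\Psi}$ on $(r_0,\infty)$. Then $\mathbb P(V>v)\ge e^{-L^2v^2/2}$. Use this bound first at $v=1/L\le1$, together with Jensen's inequality, and then at $v=\zeta/L^2\le1$. We obtain
$$\log\mathbb Ee^{\zeta\min\{V,1\}}\ge\max\Big\{\frac\zeta{2L},\frac{\zeta^2}{2L^2}\Big\}\ge c_1\frac d{\bar r_0}\Big(\alpha_*+\frac{\alpha_*^2d}{u_*}\Big).\tag{19}$$
The last step uses $\bar r_0\le u_*$, and the absolute constant $c_1$ does not depend on $c_0$. The right side of (17) is at least $F_+(r_0)$ times the exponential of the last expression.

If $u_*\ge2R$, then $u_-(r_0)\ge R$ and $F_-(r_0)=F_+(r_0)$, so (17) holds. Otherwise, (13) and (14) give
$$\log\frac{F_-(r_0)}{F_+(r_0)}\le d\log\frac{u_+(r_0)}{u_-(r_0)}\le27c_0\,\frac d{\bar r_0}\Big(\alpha_*+\frac{\alpha_*^2d}{u_*}\Big).$$
Comparison with (19) proves (17) once $27c_0\le c_1$. $\square$

### B.2 Proof of Lemma 1

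We use the following consequence of monotonicity along a line segment. If a differentiable convex function $\Phi$ is $\nu$-strongly convex on the ball of radius $r$ around $o$, then for every $m$,
$$\|\nabla\Phi(m)-\nabla\Phi(o)\|\ge\nu\min\{\|m-o\|,r\}.\tag{20}$$

**Part (i).** At most a fraction $4\epsilon$ of the ordered pairs involve a changed entry. This proves the bound on $s$.

If $s(y)>0$, some entry $o$ of $y$ has more than $0.7N$ entries within distance $\tau/10$. Then $\Phi_y$ is $0.7$-strongly convex on the ball of radius $0.9\tau$ around $o$, and $\|\nabla\Phi_y(o)\|\le0.37\tau$. By (20),
$$\|m(y)-o\|\le0.53\tau.\tag{21}$$
Thus $\Phi_y$ is $0.7$-strongly convex within distance $0.37\tau$ of $m(y)$. Each Huber term has gradient norm at most $\tau$, so $\|\nabla\Phi_y(m(\tilde y))\|\le4\epsilon\tau$. Applying (20) around $m(y)$ proves the claim.

**Part (ii).** The average of $\|y_i-y_j\|^2$ over ordered pairs is $2v$. Markov's inequality gives $A(y)\ge0.9$, and hence $A(\tilde y)\ge0.8$.

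At least half the entries of $y$ are within $\tau/2$ of $\bar y$, so $\Phi_y$ is $\frac12$-strongly convex within $\tau/2$ of $\bar y$. Also,
$$\|\nabla\Phi_y(\bar y)\|\le\frac1N\sum_j(\|y_j-\bar y\|-\tau)_+\le\frac v{4\tau}.$$
By (20), $\|m(y)-\bar y\|\le v/\tau$. Now apply part (i). $\square$

### B.3 Proof of Theorem 3

Condition (3) gives $\kappa\ge\epsilon R_*/R\ge C_0\epsilon$. For sufficiently large $C_0$, and using (12), we therefore have
$$40\epsilon\le c_0\kappa,\qquad\epsilon\le\tfrac1{100},\qquad\tau\ge\max\{200H,\sqrt{d/\epsilon}\},\qquad28\epsilon\tau\le\sqrt d .$$
Let $y=(x_j)_{j\ne k}$ be the means before contamination. The observed vector $\tilde y$ differs from $y$ in at most $f\le2\epsilon N$ entries.

**Part (i).** Condition on $y$, which is independent of $z_k$. By Lemma 1(i), Proposition 1 applies with $s=s(y)$ and $m=m(y)$, because $6\epsilon\tau+14\epsilon\tau=\Delta$. Averaging over $y$ gives
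$$\mathrm{Risk}_k\le d+3d\delta-\frac p{50}\mathbb E[q(U)\Lambda(U)].\tag{22}$$
Together with (4), this proves (i).

**A bound on the target.** Let $\mathcal E$ be the event that $N^{-1}\sum_{j\ne k}\|z_j\|^2\le4d$, and suppose $\bar h\le\tau/200$. On $\mathcal E$ we have $v\le4\bar h^2+8d\le\tau^2/2000$. Lemma 1(ii) and the inequality $d/\tau\le\epsilon\tau$ then give
$$\hat s=1,\qquad\|m(\tilde y)-\bar y\|\le14\epsilon\tau+4\bar h^2/\tau .$$
So $\theta_k$ lies within $\|\theta_k-\bar y\|+4\bar h^2/\tau$ of the ball used in step 2. Projection onto that ball is nonexpansive, and the ball has diameter at most $\sqrt d$. Therefore, on $\mathcal E$,
$$\|\hat\mu-\theta_k\|\le\min\{\|\tilde\theta_k-\theta_k\|,\sqrt d\}+\|\theta_k-\bar y\|+4\bar h^2/\tau .\tag{23}$$

**Part (ii).** On $\mathcal H(h)$ we have $\bar h\le h\le\tau/200$. By Markov's inequality, $\mathcal E\cap\{\|z_k\|\le2\sqrt d\}$ has probability at least $1/2$. On this event $\|\theta_k-\bar y\|\le2h+2\sqrt d$, so (23) gives $\|x_k-\hat\mu\|\le5(h+\sqrt d)\le H$. Hence $U\le H$ on this event, and
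$$\mathbb E[q(U)\Lambda(U)]\ge\frac a{2H^2}.\tag{24}$$
Substitute in (22). For large $C_0$, (4) shows that $3d\delta$ is at most half the resulting gain.

**Part (iii).** By chi-square tail bounds, with probability at least $1-Ce^{-cd}$ the following all hold:
$$\mathcal E,\qquad \|z_k\|\le\sqrt a,\qquad \Big\|N^{-1}\sum_{j\ne k}z_j\Big\|\le2\sqrt{d/N}.$$
Work on this event, which does not depend on the contamination. By (11), $\|\hat\theta_k-\theta_k\|\le2\sqrt a$. This gives the first branch of the minimum. It also gives the second branch when $\bar h>\tau/200$.

Otherwise $\hat s=1$. Put $r=\|x_k-\hat\mu\|$. Checking the cases $r\le\sqrt a$, $\sqrt a<r\le H$ and $r>H$ in (5) gives
$$\|\hat\theta_k-\hat\mu\|\le3(r-\sqrt a)_+\le3\|\hat\mu-\theta_k\| .$$
Finally, $\|\theta_k-\bar y\|\le2h_k+2\sqrt{d/N}$, and (23) completes the proof. $\square$

### B.4 Proof of Theorem 4

Part (ii) is Theorem 2(iii) with $\eta=0$.

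For part (i), take $H=5\sqrt d$ and $R=R_*/C_0$. Then $\delta\le(C\rho)^d$ and $\tau\le CR_*$. Choose the constant in $B=\sqrt d(c/\rho)^{d/2}$ so that $\delta B^2/d$ is below a sufficiently small absolute constant. When $\rho\le c$, we have $B/R_*\ge c^{3/2}\rho^{-1/2}$ because $d\ge3$. By taking $\epsilon$ small, we may therefore assume that $B\ge2\tau+R$ and that $B/\sqrt d$ exceeds any required constant.

Modify $A$ to count only pairs whose two entries both have norm at most $2B$. Lemma 1(i) and its proof remain valid, and hence so does (22). Let $x_k+g_1$ be the output of the modified algorithm, and define
$$\hat\theta_k=x_k+g_1+g_2,\qquad g_2=-\frac p{101}\,\frac{x_k}{B^2+\|x_k\|^2}.$$
Since $\|g_1+g_2\|^2\le1.01\|g_1\|^2+101\|g_2\|^2$, we have $\mathrm{Risk}_k-d\le I_1+I_2$, where
$$I_1=\mathbb E\big[2\langle z_k,g_1\rangle+1.01\|g_1\|^2\big],\qquad I_2=\mathbb E\big[2\langle z_k,g_2\rangle+101\|g_2\|^2\big].$$
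By (11) and (22),
$$I_1\le3d\delta-\frac p{200}\mathbb E[q(U)\Lambda(U)].\tag{25}$$
The divergence of $x/(B^2+\|x\|^2)$ is at least $p/(B^2+\|x\|^2)$. Stein's identity and Jensen's inequality give
$$I_2\le-\frac{p^2}{101\,(B^2+\|\theta_k\|^2+d)} .$$
If $\|\theta_k\|\le6B$, our choice of $B$ makes $I_1+I_2<0$.

Suppose instead that $\|\theta_k\|>6B$. If $g_1\ne0$, then $\hat s>0$ and $\|x_k-\hat\mu\|<R$. Applying (21) to $\tilde y$, with an entry $o$ of norm at most $2B$, gives $\|\hat\mu\|\le2B+2\tau$. Thus $g_1\ne0$ forces $\|x_k\|\le3B$, and hence $\|z_k\|\ge\|\theta_k\|/2$. By (11),
$$I_1\le\mathbb E\Big[(2\sqrt a\|z_k\|+2a)\Big(\frac{2\|z_k\|}{\|\theta_k\|}\Big)^4\Big]\le\frac{Cd^3}{\|\theta_k\|^4}.$$
Since $I_2\le-cd^2/\|\theta_k\|^2$ and $B^2/d$ is large, again $I_1+I_2<0$. This proves $\eta=0$.

Finally, let $\boldsymbol\theta\in\mathcal H(0,B)$. On $\mathcal E$, at most a fraction $4d/B^2$ of the entries of $y$ have norm above $2B$. The modified agreement therefore satisfies
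$$A(\tilde y)\ge0.9-8d/B^2-4\epsilon\ge0.8 .$$
So $\hat s=1$ on $\mathcal E$, and (24) still holds. Combining (24), (25) and $I_2\le0$ gives $\gamma(0,B)\ge\gamma_0d$ for an absolute constant $\gamma_0>0$. $\square$
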